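# Importance Sampling for Reliability Evaluation With an Unknown Conditional Failure Probability: Variance Bounds From the VC Dimension of Its Level Sets

Claude

*Autonomous unpublished manuscript*

The optimal importance sampling density and allocation of Choe, Byon, and Chen (2015) depend on the simulator's conditional failure probability $s(x)$, which is unknown. We assume only that the sets $\{x:s(x)>t\}$ lie in a known class of Vapnik–Chervonenkis (VC) dimension $D$. With $N$ simulator runs, pilot runs included, we construct an unbiased estimator of the failure probability whose variance is at most
$$\frac1N\left\{A^2+CA^{4/3}\Big(\frac DN\Big)^{1/3}+C\frac DN\right\}.$$
Here $C$ is a universal constant and $A$ is the mean of $\sqrt{s(1-s)}$ under the known input distribution. The leading term $A^2/N$ never exceeds the variance of the 2015 optimum. The bound needs no smoothness, parametric form, or lower bound on $s$. For unions of intervals under a uniform input, both excess terms are minimax optimal up to constants, even among biased sequential procedures. If the class is misspecified, the estimator stays unbiased and competes with the best metamodel that the class supports. Cost is measured in simulator runs; the fitting step takes exponential time in general.

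KEY WORDS: Control variate; Exponential loss; Minimax bound; Stochastic simulation; Variance reduction.

## 1. INTRODUCTION

Engineers often assess a structure by running a stochastic simulator under randomly drawn operating conditions and counting how often a load exceeds a resistance level. Each run is expensive and failures are rare, so the choice of conditions matters greatly.

Choe, Byon, and Chen (2015) derived the importance sampling (IS) density and the allocation of replications that minimize the variance of a natural estimator in this setting. Their solution is written in terms of the conditional probability of exceedance (POE), $s(x)$. Anyone who knew $s$ could compute the failure probability without simulation. In practice a metamodel replaces $s$, and the optimality theorem accounts for neither its error nor the runs spent in fitting it.

This study replaces knowledge of $s$ by knowledge of the shape of its level sets. For example, it suffices that $s$ has at most a given number of modes on the line, or that it is an unknown monotone function of an unknown linear index. In general we assume that the level sets belong to a known class of finite VC dimension $D$.

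Under this assumption we bound the variance of an unbiased estimator for every budget $N$. The bound is at most $1+o(1)$ times the 2015 optimum whenever $NA^2/D\to\infty$, where $A=E\sqrt{s(X)(1-s(X))}$. This holds even if the failure probability tends to zero as $N$ grows. We also show that the dependence of the excess variance on $A$, $D$, and $N$ cannot be improved in general.

Two facts drive the method. First, when one metamodel supplies both the IS density and a control variate, the standard deviation per run is at most the metamodel's expected exponential loss. Second, although this loss is unbounded, $n$ pilot runs reduce its excess to $6\sqrt{D/n}$.

Section 2 reviews earlier work, and Section 3 develops two methods. Section 4 compares them with benchmarks and gives the lower bounds. Section 5 contains examples, and Section 6 summarizes. All remaining proofs are in the supplementary materials at the end.

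## 2. BACKGROUND AND LITERATURE REVIEW

The input $X$ takes values in a Borel set $\mathcal X\subset\mathbb R^d$ and has a known density $f$ with respect to Lebesgue or counting measure. A run at $x$ returns an output $Y$, independently of earlier runs. For a resistance level $l$, write
$$Z=\mathbb I(Y>l),\qquad s(x)=P(Z=1\mid X=x),\qquad \sigma=\sqrt{s(1-s)}.$$
The target is $p=E_f[s(X)]$, and we put $A=A(s)=E_f[\sigma(X)]$.

A *procedure* makes at most $N$ runs and returns an estimate $\hat P$. It may choose each input using earlier results and independent randomization. Crude Monte Carlo (CMC) has variance $p(1-p)/N$.

The SIS1 method of Choe, Byon, and Chen (2015) draws $M$ inputs and divides the $N$ runs among them. Their Theorem 1 gives the optimal density and real-valued allocation. By their Equation (11), the resulting variance is
$$V_{\rm SIS1}=\frac1M\left\{\Big(E_f\sqrt{s^2+\sigma^2/N}\Big)^2-p^2+(M-1)\frac{A^2}{N}\right\}.\tag{1}$$
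Their SIS2 method makes one run per input and has optimal variance $V_{\rm SIS2}=\{(E_f\sqrt s)^2-p^2\}/N$. Later studies examine the choice of $M$ (Ko and Byon 2022), nonparametric IS densities (Li, Ko, and Byon 2021), and the design of strata (Park et al. 2024).

Two studies that charge learning to the budget are closest to ours. Both allow more general outputs than the indicators treated here.

Chen and Choe (2019) fit a regression to a pilot sample. For a fixed positive $s$, they approach $V_{\rm SIS2}$ with relative excess $O(N^{-1/3})$ under a correct parametric model, and they note a faster rate under further conditions. For twice differentiable $s$, their rate is $O\{(\log^5N/N)^{2/(d+6)}\}$. Our leading term is strictly smaller than $V_{\rm SIS2}$ unless $s$ has at most one nonzero value, and our constants do not depend on $s$ or $f$.

Carpentier and Munos (2012) allocate runs adaptively among $K$ fixed strata. They study a proxy for the mean squared error, called the pseudo-risk. They show that its minimax excess is of order $K^{1/3}N^{-4/3}$, up to a logarithmic factor, and they approach $A^2/N$ under Hölder conditions. Unions of $K$ strata form one class of VC dimension $K$. Our bounds cover general VC classes, concern the actual error, have no logarithmic factor, and determine the dependence on $A$. That dependence matters for rare events because $A^2\le p$.

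Several of our ingredients are known. The combination of IS and control variates is studied by Owen and Zhou (2000), Zrnic and Candès (2024), and Henderson and Pasupathy (2026). The exponential loss of boosting is a proper scoring rule (Buja, Stuetzle, and Shen 2005), and such rules decompose over thresholds (Schervish 1989). For *bounded* proper losses and VC classes, Okoroafor, Kleinberg, and Kim (2025) and Gibbs and Tibshirani (2025) obtain excess risk $\sqrt{D/n}$ up to logarithms. Those bounds scale with the range of the loss, which in our problem grows like $\sqrt{n/D}$ even after truncation.

Our fitting rule borrows the following tools:

- normalized maximum likelihood (Shtarkov 1987) and exp-concavity (Cesa-Bianchi and Lugosi 2006);
- discretization of the range, as in online isotonic regression (Kotłowski, Koolen, and Malek 2016);
- averaging over future inputs (Rakhlin, Shamir, and Sridharan 2012);
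- online-to-batch conversion (Cesa-Bianchi, Conconi, and Gentile 2004).

To our knowledge, Lemma 2 and Theorems 1–3 are new.

## 3. METHODOLOGY

Fix a class $\mathcal C$ of measurable subsets of $\mathcal X$ that contains $\emptyset$ and $\mathcal X$. Assume that its VC dimension is at most an integer $D\ge1$. This means that no $D+1$ points have all their subsets picked out by members of $\mathcal C$. For measurability, assume that some countable subclass picks out the same subsets of every finite set. Define
$$\mathcal S(\mathcal C)=\big\{s:\ \{x:s(x)>t\}\in\mathcal C\text{ for all }0<t<1\big\}.$$

### 3.1 Failure Probability Estimators

A *metamodel* is a measurable function $r:\mathcal X\to(0,\infty)$, regarded as an approximation of $\sqrt{s/(1-s)}$. It determines an approximate conditional POE, the corresponding standard deviation, and an IS density:
$$s_r=\frac{r^2}{1+r^2},\qquad h_r=\frac{r}{1+r^2},\qquad q_r=\frac{fh_r}{H_r},\qquad H_r=E_f[h_r(X)].$$
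With one run at each of $m$ independent inputs from $q_r$, we use the estimator
$$\hat P_r=E_f[s_r(X)]+\frac1m\sum_{i=1}^m\{Z_i-s_r(X_i)\}\frac{f(X_i)}{q_r(X_i)}.\tag{2}$$

Define the exponential loss and its risk by
$$\ell(r,0)=\frac r2,\qquad \ell(r,1)=\frac1{2r},\qquad R(r)=E_f[\ell(r(X),Z)].$$
Substitution shows that $(z-s_r)^2/h_r+h_r=2\ell(r,z)$ for $z=0,1$. Each summand in (2) therefore has second moment $H_r\{2R(r)-H_r\}\le R(r)^2$. Its mean is $p-E_f[s_r(X)]$. This proves the first lemma.

**Lemma 1.** For every simulator and every metamodel, $\hat P_r$ is unbiased and $\mathrm{var}[\hat P_r]\le R(r)^2/m$.

The best risk that the class supports is
$$R_*=\inf\big\{R(r):\ \{x:r(x)>u\}\in\mathcal C\text{ for all }u>0\big\}.$$
It satisfies
$$A\le R_*\le\sqrt{p(1-p)},\qquad\text{and}\qquad R_*=A\ \text{ if }s\in\mathcal S(\mathcal C).\tag{3}$$
The lower bound follows from $s/(2r)+(1-s)r/2\ge\sigma$, which gives $R(r)\ge A$ for every $r$. The upper bound comes from constant $r$. If $s\in\mathcal S(\mathcal C)$, clip $\sqrt{s/(1-s)}$ to $[u,1/u]$ with $0<u<1$. The result has level sets in $\mathcal C$ and risk at most $A+u/2$, and we let $u\to0$.

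### 3.2 Level-Set Importance Sampling Method 1

We fit a metamodel $\hat r_n$ to pilot data $(X_i,Z_i)$, $i=1,\dots,n$, with inputs drawn independently from $f$. Put $\delta=\min\{1,4\sqrt{D/n}\}$. If $\delta=1$, set $\hat r_n\equiv1$.

Otherwise, define the *lower bands*
$$\big[\delta k^2,\ \min\{\delta(k+1)^2,1\}\big],\qquad k\ge1,\ \ \delta k^2<1.$$
Their images under $u\mapsto1/u$ are the *upper bands*. Together the bands tile $[\delta,1/\delta]$, and we list their endpoints as $\delta=u_0<u_1<\cdots$. We make a prediction within each band and then add the increments.

Consider a lower band $[a,b]$. Let $0<t_0<t_1<1$ be the solution of
$$\frac{t_1}{t_0}=e^{(b-a)/b},\qquad\frac{1-t_0}{1-t_1}=e^{a(b-a)}.\tag{4}$$
For $\lambda\in[0,1]$, let $\pi_\lambda$ be the Bernoulli mass function with mean $(1-\lambda)t_0+\lambda t_1$. Define
$$W(x_1,z_1,\dots,x_n,z_n)=\max_{B\in\mathcal C}\prod_{i=1}^n\pi_{\mathbb I(x_i\in B)}(z_i),$$
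$$\Psi_i(x,z)=E'\sum_{z_{i+1},\dots,z_n\in\{0,1\}}W(X_1,Z_1,\dots,X_{i-1},Z_{i-1},x,z,X'_{i+1},z_{i+1},\dots,X'_n,z_n),$$
where $E'$ averages only over independent $X'_{i+1},\dots,X_n'\sim f$.

The ratio $\Psi_i(x,1)/\Psi_i(x,0)$ lies between $t_0/(1-t_0)$ and $t_1/(1-t_1)$. Indeed, this holds for each product, and maxima, sums, and expectations preserve it. Hence a unique $\lambda_i(x)\in[0,1]$ satisfies
$$\pi_{\lambda_i(x)}(z)=\frac{\Psi_i(x,z)}{\Psi_i(x,0)+\Psi_i(x,1)}.\tag{5}$$
The $i$th prediction in this band is $a^{1-\lambda_i(x)}b^{\lambda_i(x)}$. For the upper band $[1/b,1/a]$, apply the same rule to the labels $1-Z_i$ and the complements of the sets in $\mathcal C$, and take the reciprocal.

Write $\rho_{ij}(x)$ for the $i$th prediction in $[u_{j-1},u_j]$. The fitted metamodel is
$$\hat r_n=\frac1n\sum_{i=1}^nr_i,\qquad r_i=u_0+\sum_j(\rho_{ij}-u_{j-1}).\tag{6}$$

**Lemma 2.** For every simulator and every $n\ge1$, the metamodel $\hat r_n$ takes values in $[\delta,1/\delta]$ and
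$$E[R(\hat r_n)^2]\le\big(R_*+6\sqrt{D/n}\big)^2.$$

Let $\hat P_{\rm LIS1}$ be the estimator (2) with $r=\hat r_n$ and $m=N-n$ fresh runs. We call this level-set importance sampling method 1 (LIS1). Conditioning on the pilot data and applying the two lemmas gives the following result.

**Theorem 1.** Let $1\le n<N$. The following statements hold for every simulator.

(a) The variance satisfies
$$\mathrm{var}[\hat P_{\rm LIS1}]\le\frac{\big(R_*+6\sqrt{D/n}\big)^2}{N-n}.$$
If $s\in\mathcal S(\mathcal C)$, then $R_*=A$.

(b) The estimator is unbiased.

### 3.3 Level-Set Importance Sampling Method 2

The best pilot size in Theorem 1 depends on the unknown $R_*$. Our second method (LIS2) enlarges the pilot until its cost balances the fitting error. If $N<128D$, it uses CMC. Otherwise, put $n_j=4^jD$, let $J$ be the largest integer with $8n_J\le N$, and start with $j=2$.

*Step 1.* Fit a metamodel as in Section 3.2 to $n_j$ fresh runs.

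*Step 2.* Compute its average loss $L_j$ on another $n_j$ fresh runs with inputs from $f$.

*Step 3.* If $L_j\ge8^{-j}N/D$ or $j=J$, set $\tau=j$ and go to Step 4. Otherwise, increase $j$ by one and return to Step 1.

*Step 4.* Fit a final metamodel to $n_\tau$ fresh runs.

*Step 5.* Compute (2) with this metamodel, using all remaining runs.

Steps 1–4 use at most $(8/3+1)n_\tau\le4n_\tau\le N/2$ runs.

**Theorem 2.** Put $\eta=\min\{1,(D/(NA^2))^{1/3}\}$, with $\eta=1$ if $A=0$. There is a universal constant $C$ such that the following statements hold for every $f$, every simulator, and every $N\ge1$.

(a) The variance satisfies
$$N\,\mathrm{var}[\hat P_{\rm LIS2}]\le(1+C\eta)R_*^2+C\frac DN.\tag{7}$$
In particular, if $s\in\mathcal S(\mathcal C)$, then
$$N\,\mathrm{var}[\hat P_{\rm LIS2}]\le A^2+CA^{4/3}\Big(\frac DN\Big)^{1/3}+C\frac DN.\tag{8}$$

(b) The estimator is unbiased.

### 3.4 Implementation Guidelines

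To sample from $q_r$, draw from $f$ and accept with probability $2h_r(x)$. The integrals $H_r$ and $E_f[s_r(X)]$ and the functions $\Psi_i$ need no simulator runs, and we treat them as exactly available. Direct evaluation of $\Psi_i$ takes time exponential in $n$, so we do not claim computational efficiency.

Any cheaper fit from the pilot data can be used in (2). The estimator then remains unbiased and Lemma 1 still applies, but the guarantee of Lemma 2 may be lost. Like other control variate estimators, (2) can fall outside $[0,1]$. Clipping it may introduce bias but cannot increase the mean squared error.

## 4. BENCHMARK METHODS

We first compare the leading term $A^2/N$ with methods that know $s$. Part (b) below is an instance of the sequential information inequality (Wolfowitz 1947) and is included for completeness.

**Proposition 1.**

(a) $A^2/N\le V_{\rm SIS1}$ for every $M$. Also, $A^2/N\le V_{\rm SIS2}$, with strict inequality unless $s(X)$ almost surely takes at most one nonzero value.

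(b) A procedure that is unbiased for every simulator has variance at least $A^2/N$ at every simulator.

If $s\in\mathcal S(\mathcal C)$ and $NA^2\ge D$, then $D/N=\eta^3A^2$. Thus (8) gives
$$\mathrm{var}[\hat P_{\rm LIS2}]\le\left\{1+2C\Big(\frac D{NA^2}\Big)^{1/3}\right\}V_{\rm SIS1}.\tag{9}$$
This is the guarantee of the 2015 theorem, up to the displayed factor, without knowledge of $s$.

For $s\in\mathcal S(\mathcal C)$ and $p>0$, (8) also shows that relative standard error $\gamma\le1$ is reached with
$$O\left(\frac{A^2}{\gamma^2p^2}+\frac{\sqrt D}{\gamma p}\right)$$
runs. The first term is the budget required by Proposition 1(b). CMC needs $(1-p)/(\gamma^2p)$ runs.

Our second benchmark is the best of all procedures, biased or not. For $0\le\alpha\le1/2$, define the minimax excess
$$\mathcal E_N(\alpha)=\inf_{\hat P}\ \sup_{s\in\mathcal S(\mathcal C),\,A(s)\le\alpha}\big\{N\,E[(\hat P-p)^2]-A(s)^2\big\}.$$
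The supremum runs over all simulators with such a conditional POE.

**Theorem 3.** There are universal constants $c_0,C_0>0$ with the following properties.

(a) Suppose that $\mathcal X$ is partitioned into $D\ge2$ cells, one of probability $1/2$ and the others of equal probability. Suppose that $\mathcal C$ contains all unions of cells. Then
$$\mathcal E_N(\alpha)\ge c_0\alpha^{4/3}(D/N)^{1/3}\qquad\text{for }C_0\sqrt{D/N}\le\alpha\le1/2.$$

(b) Let $f$ be uniform on $[0,1)$, and let $\mathcal C$ consist of the unions of at most $k$ intervals, so that $D=2k$. For all $N\ge D$ and $0\le\alpha\le1/2$,
$$\mathcal E_N(\alpha)\asymp\alpha^{4/3}\Big(\frac DN\Big)^{1/3}+\frac DN,$$
where $\asymp$ denotes equality up to universal constant factors. LIS2 attains this order without knowing $\alpha$.

Part (a) applies to every class of VC dimension $D\ge2$, once the input space is restricted to $D$ shattered points with the stated probabilities.

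## 5. EXAMPLES

*Location–scale simulators.* Let $\mathcal G$ be a known $K$-dimensional space of measurable functions that contains the constants. Suppose that $Y=\mu(x)+w(x)\epsilon$, where $\mu,w\in\mathcal G$ are unknown and $w>0$. The noise $\epsilon$ may have any unknown distribution that does not depend on $x$.

Each level set of $s$ has the form $\{\mu+uw-l>0\}$. The sets $\{g>0\}$, $g\in\mathcal G$, have VC dimension $K$ (Dudley 1978), so (8) holds with $D=K$. No distributional family has to be selected. The univariate example of Choe, Byon, and Chen (2015, Section 5) has this form with $K=7$ and basis
$$1,\quad |x|,\quad \cos x,\quad \cos14x,\quad x^2,\quad x^2\cos5x,\quad x^2\cos10x.$$

*An unknown index and link.* If $s(x)=\psi(\beta^\top x)$ with unknown $\beta$ and unknown monotone $\psi$, the level sets are half-spaces. Thus (8) holds with $D=d+1$, even if $\psi$ has jumps or vanishes on a half-line.

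*A bounded number of modes.* If $d=1$ and each level set is a union of at most $k$ intervals, then (8) holds with $D=2k$. A conditional POE that rises to a peak at some wind speed and then falls has $k=1$.

*An arbitrary simulator.* Take nested finite partitions that generate the Borel sets and have $D_N=o(N)$ cells. Let $\mathcal C$ consist of the unions of cells. Then $R_*=E_f\sqrt{\bar s(1-\bar s)}$, where $\bar s$ is the cell average of $s$. Martingale convergence gives $R_*\to A$. By (7) and Proposition 1(b), $N\,\mathrm{var}[\hat P_{\rm LIS2}]\to A^2$ for every fixed simulator.

## 6. SUMMARY

The optimal variance of stochastic importance sampling can be approached without knowing the conditional POE, provided that its level sets lie in a known class of VC dimension $D$. The excess in $N$ times the variance is at most of order $A^{4/3}(D/N)^{1/3}+D/N$. For unions of intervals under a uniform input, no procedure does better in the minimax sense.

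These results concern the number of simulator runs. We have not optimized the constants or studied numerical performance. An efficient fitting rule with the guarantee of Lemma 2 is a natural next problem.

## SUPPLEMENTARY MATERIALS

### S.1 Proof of Lemma 2

Put $\varepsilon=\sqrt{D/n}$. If $\delta=1$, then $R(\hat r_n)=1/2\le6\varepsilon$. We therefore assume $\delta=4\varepsilon<1$. The range of $\hat r_n$ is clear from (6). In Steps 1–3, $[a,b]$ is the $k$th lower band and $\rho(\lambda)=a^{1-\lambda}b^\lambda$.

*Step 1: Comparison with logarithmic loss.* Fix $z$ and put $g(\lambda)=2a\,\ell(\rho(\lambda),z)$. This equals $a\rho(\lambda)$ or $a/\rho(\lambda)$, so $0<g\le1$. Consequently,
$$(e^{-g})''=\log^2(b/a)\,(g^2-g)e^{-g}\le0.$$
Let $\kappa_z=2a\,\ell(a,z)+\log\pi_0(z)$. By (4), the concave function $e^{-g(\lambda)}$ agrees at $\lambda=0,1$ with the affine function $e^{-\kappa_z}\pi_\lambda(z)$. Hence
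$$2a\,\ell(\rho(\lambda),z)\le\kappa_z-\log\pi_\lambda(z),\quad\text{with equality for }\lambda\in\{0,1\}.\tag{10}$$

*Step 2: The total mass of $W$.* Put $\theta=t_1-t_0$. By (4),
$$\theta=(1-t_0)(1-e^{-a(b-a)})\le a(b-a)\le3\delta^2k^3=48k^3D/n.$$
For $v\in\{0,1\}$, write
$$\pi_v(z)=\theta\,\mathbb I(z=v)+\nu(z),\qquad\nu(1)=t_0,\quad\nu(0)=1-t_1.$$
Thus a label reveals $v$ with probability $\theta$ and is otherwise noise. The next calculation is a case of the data processing inequality for maximal leakage (Issa, Wagner, and Kamath 2020), which we verify directly.

Fix $x_1,\dots,x_n$. For $S\subset\{1,\dots,n\}$, let $V_S$ be the set of patterns $(\mathbb I(x_i\in B))_{i\in S}$ with $B\in\mathcal C$. Expanding the product in $W$ gives
$$W\le\sum_S\theta^{|S|}\,\mathbb I(z_S\in V_S)\prod_{i\notin S}\nu(z_i).$$
Sauer's (1972) lemma states that $|V_S|\le\sum_{j=0}^D\binom{|S|}j$. Since $\nu(0)+\nu(1)=1-\theta$,
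$$\sum_{z_1,\dots,z_n}W\le\sum_S\theta^{|S|}(1-\theta)^{n-|S|}|V_S|\le\sum_{j=0}^D\binom nj\theta^j\le\sum_{j=0}^D\frac{(48k^3D)^j}{j!}\le(48ek^3)^D.\tag{11}$$
The last bound does not involve $n$. This is why no logarithm appears in the lemma.

*Step 3: The loss in one band.* Let $\bar\Psi_i=\Psi_i(X_i,Z_i)$ for $i\ge1$. Let $\bar\Psi_0$ be the mean of the left side of (11) over independent inputs from $f$. Then $\bar\Psi_n$ is $W$ evaluated at the pilot data. Put
$$m_i(x)=\{\Psi_i(x,0)+\Psi_i(x,1)\}/\bar\Psi_{i-1}.$$
Given the first $i-1$ observations, $m_i(X_i)$ has mean one. Hence $\prod_im_i(X_i)$ has mean one. By Markov's inequality, $\xi=\max\{0,\log\prod_im_i(X_i)\}$ satisfies $P(\xi>u)\le e^{-u}$, so $E[\xi^2]\le2$.

By (5), $\bar\Psi_i/\bar\Psi_{i-1}=m_i(X_i)\pi_{\lambda_i(X_i)}(Z_i)$. Telescoping gives
$$-\sum_i\log\pi_{\lambda_i(X_i)}(Z_i)\le-\log\bar\Psi_n+\log\bar\Psi_0+\xi.$$
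Combining this with (10) and (11), we obtain, simultaneously for all $B\in\mathcal C$,
$$\sum_i\ell\big(\rho(\lambda_i(X_i)),Z_i\big)\le\sum_i\ell\big(\rho(\mathbb I(X_i\in B)),Z_i\big)+\frac{D\log(48ek^3)+\xi}{2\delta k^2}.\tag{12}$$
The comparator takes the upper endpoint of the band on $B$ and the lower endpoint elsewhere. The same statement holds for the $k$th upper band, with its own $\xi$, because $\ell(1/r,1-z)=\ell(r,z)$ and complementation preserves VC dimension.

Let $nG$ be the sum of the last term of (12) over all bands. Minkowski's inequality and $\sum_kk^{-2}\log k<1$ give
$$\|G\|_2\le\frac D{n\delta}\sum_{k\ge1}\frac{\log(48e)+\sqrt2+3\log k}{k^2}\le\frac\varepsilon4\cdot14=3.5\varepsilon.\tag{13}$$

*Step 4: Combining the bands.* The set $\bigcup_j[u_{j-1},\rho_{ij}(x)]$ has length $r_i(x)-u_0$. The derivative of $\ell(u,z)$ in $u$ is nondecreasing. Its integral over this set is therefore at least its integral over $[u_0,r_i(x)]$. That is,
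$$\ell(r_i(x),z)\le\ell(u_0,z)+\sum_j\{\ell(\rho_{ij}(x),z)-\ell(u_{j-1},z)\}.\tag{14}$$

Fix a metamodel $r$ with level sets in $\mathcal C$ and finite risk. Let $U_j$ be a random point of $[u_{j-1},u_j]$. Its density is proportional to $u^{-2}$ on a lower band and is constant on an upper band. Apply (12) with $B=\{r>U_j\}$, average over $U_j$, and sum over the bands. By (14),
$$\sum_i\ell(r_i(X_i),Z_i)\le\sum_i\ell^\circ(r(X_i),Z_i)+nG,\tag{15}$$
where
$$\ell^\circ(y,z)=\ell(u_0,z)+\sum_jP(U_j<y)\{\ell(u_j,z)-\ell(u_{j-1},z)\}.$$

The value $\ell^\circ(y,z)$ is a convex combination of losses at grid points, so $0\le\ell^\circ\le1/(2\delta)$. For $y$ in a lower band $[a,b]$,
$$\ell^\circ(y,1)=\frac1{2y},\qquad\ell^\circ(y,0)=\frac{a+b-ab/y}2\le\frac y2+\frac{(\sqrt b-\sqrt a)^2}2\le\frac y2+\frac\delta2.$$
For $y<\delta$, we have $\ell^\circ(y,z)=\ell(\delta,z)\le\ell(y,z)+\delta/2$. The case $y>1$ follows by taking reciprocals and exchanging the labels. Therefore
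$$R^\circ:=E_f[\ell^\circ(r(X),Z)]\le\Gamma:=R(r)+2\varepsilon.$$

*Step 5: The second moment.* Put $\bar R=n^{-1}\sum_iR(r_i)$. Convexity gives $0\le R(\hat r_n)\le\bar R$. Let $\mathcal F_i$ be generated by the first $i$ observations, and define
$$d_i=\ell(r_i(X_i),Z_i)-\ell^\circ(r(X_i),Z_i),\qquad\Delta=\frac1n\sum_i\{E[d_i\mid\mathcal F_{i-1}]-d_i\}.$$
The function $r_i$ is determined by $\mathcal F_{i-1}$, so $E[d_i\mid\mathcal F_{i-1}]=R(r_i)-R^\circ$. Thus (15) reads
$$\bar R\le R^\circ+\Delta+G.$$
Since $E[\Delta]=0$, we have $E[\bar R]\le\Gamma+3.5\varepsilon$.

Both losses in $d_i$ lie in $[0,1/(2\delta)]$, so $d_i^2$ is at most their sum divided by $2\delta$. Martingale differences are orthogonal, and $\Gamma\ge2\varepsilon$. Hence
$$E[\Delta^2]\le\frac{E[\bar R]+R^\circ}{2\delta n}\le\frac\varepsilon8(2\Gamma+3.5\varepsilon)\le\frac{\varepsilon\Gamma}2.$$
It follows that $\|R^\circ+\Delta\|_2\le\Gamma+\varepsilon/4$. With (13), this gives $\|\bar R\|_2\le R(r)+5.75\varepsilon$. Taking the infimum over $r$ completes the proof. ∎

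### S.2 Proof of Theorem 2

Put $\zeta=D/N$. We write $\lesssim$ for an inequality up to a universal factor. If $N<128D$, CMC is unbiased and $N\,\mathrm{var}\le1/4\le32\zeta$. Assume now that $N\ge128D$, and put $\varepsilon_j=2^{-j}=\sqrt{D/n_j}$.

Given Steps 1–4, the estimator has mean $p$ by Lemma 1. This proves (b). Given $\tau$, the final metamodel is fitted to fresh data, so Lemma 2 applies. Also, $N/(N-4n_\tau)\le1+8n_\tau/N\le2$. Therefore
$$N\,\mathrm{var}[\hat P_{\rm LIS2}]\le R_*^2+8R_*^2\frac{E[n_\tau]}N+24R_*E[\varepsilon_\tau]+72E[\varepsilon_\tau^2].\tag{16}$$

For the analysis, define $L_j$ for all $2\le j\le J$ as though every round were run. The stopping threshold in round $j$ is $\varepsilon_j^3/\zeta$. Given that round's metamodel $\hat r$, the variable $L_j$ is an average of $n_j$ independent variables in $[0,1/(8\varepsilon_j)]$ with mean $R(\hat r)\ge A$.

*Early stopping.* Lemma 2 gives
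$$E[L_j^2]\le(R_*+6\varepsilon_j)^2+\frac{R_*+6\varepsilon_j}{8\varepsilon_jn_j}\le(R_*+7\varepsilon_j)^2.$$
By Markov's inequality, $P(\tau=j)\le\zeta^2(R_*+7\varepsilon_j)^2/\varepsilon_j^6$ for $j<J$.

Put $u=(\zeta R_*)^{1/3}+6\sqrt\zeta$. The definition of $J$ gives $\varepsilon_J^2<32\zeta$, so $\varepsilon_J<u$. Summing geometric series,
$$E[\varepsilon_\tau^2]\le u^2+\sum_{j:\,\varepsilon_j>u}\left(\frac{2\zeta^2R_*^2}{\varepsilon_j^4}+\frac{98\zeta^2}{\varepsilon_j^2}\right)\le u^2+\frac{32}{15}\frac{\zeta^2R_*^2}{u^4}+\frac{392}3\frac{\zeta^2}{u^2}\le4u^2.$$

Let $Q=\zeta^{1/3}R_*^{4/3}$. Then $R_*\sqrt\zeta=Q^{3/4}\zeta^{1/4}$ and $(\zeta R_*)^{2/3}=Q^{1/2}\zeta^{1/2}$. The last two terms of (16) are thus $\lesssim R_*u+u^2\lesssim Q+\zeta$. If $R_*^2\le\zeta$, then $Q\le\zeta$. Otherwise $Q=R_*^2(\zeta/R_*^2)^{1/3}\le\eta R_*^2$, because $R_*\ge A$.

*Late stopping.* It remains to show that $E[n_\tau]\lesssim\eta N$. This is immediate if $\eta=1$, so suppose that $\eta<1$.

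Let $j_0$ be the least $j\ge2$ with $\varepsilon_j^3/\zeta\le A/2$. Since $\varepsilon_2^3/\zeta\ge2$, we have $j_0>2$. Minimality then gives $\varepsilon_{j_0}^3>\zeta A/16$, and so $n_{j_0}/N=\zeta/\varepsilon_{j_0}^2<7\eta$.

Chernoff's bound states that a sum of independent $[0,1]$ variables with total mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. For $j_0\le j<J$, it gives
$$P(\tau>j)\le P(L_j<A/2)\le e^{-\varepsilon_jn_jA}\le e^{-2^jA}.$$
Consequently,
$$E[n_\tau]\le n_{j_0}+\frac{4D}{A^2}\sum_{j\ge j_0}(2^jA)^2e^{-2^jA}\lesssim\eta N+\frac D{A^2}=(\eta+\eta^3)N.$$
This proves (7). Inequality (8) follows from (3). ∎

### S.3 Proof of Proposition 1

(a) Jensen's inequality for the Euclidean norm gives $(E_f\sqrt{s^2+\sigma^2/N})^2\ge p^2+A^2/N$. Substitution in (1) proves the first claim.

Since $s=s^2+\sigma^2$, the same argument gives $(E_f\sqrt s)^2\ge p^2+A^2$. Equality requires the nonzero vectors $(s,\sigma)$ to have a common direction almost surely. This forces $s$ to be constant on $\{s>0\}$.

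(b) Assume that the variance is finite. Fix $b>0$ and put $g=\min(1/\sigma,b)$. Reweight the law of $Y$ at $x$ by a factor proportional to $e^{ug(x)Z}$. For $|u|\le1$, the likelihood ratio of the whole experiment and its derivative are bounded.

The score at $u=0$ is $S=\sum_ig(X_i)\{Z_i-s(X_i)\}$. It is a sum of at most $N$ martingale differences with conditional variances at most one, so $E[S^2]\le N$. Differentiating the unbiasedness identity gives $\mathrm{cov}(\hat P,S)=E_f[g\sigma^2]$. Apply the Cauchy–Schwarz inequality and let $b\to\infty$. ∎

### S.4 Proof of Theorem 3

We use simulators with $Y\in\{l-1,l+1\}$, so that a run reveals only $Z$. We may assume that $\hat P\in[0,1]$, and we include the procedure's randomization in the data. Given that randomization, the likelihood is the product of the Bernoulli probabilities of the observed labels. It suffices to bound the excess on average over a prior.

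**Part (a).** As in Carpentier and Munos (2012), we place nearly deterministic cells beside a noisy region. To handle arbitrary estimators, we combine a posterior variance bound with the integration by parts behind the van Trees inequality (Gill and Levit 1995).

*The prior.* Put $m=D-1$. Cell $0$ has probability $1/2$, and cells $1,\dots,m$ have probability $1/(2m)$ each. Let
$$c_1=e^{-216}/256,\qquad\Lambda=9/c_1,\qquad\varepsilon=(\Lambda\alpha m/N)^{1/3}.$$
Since $(\varepsilon/\alpha)^3\le\Lambda/C_0^2$, we can choose $C_0$ so that $\varepsilon\le\alpha/(1024\Lambda)$.

Let $v_0,v_1$ have density $\varepsilon^{-1}\cos^2(\pi v/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$. Its Fisher information is $\pi^2/\varepsilon^2\le10/\varepsilon^2$. Let $\omega_1,\dots,\omega_m$ be fair bits, and take all these variables to be independent. On cell $j$, set $s=\sin^2\phi_j$, where
$$\phi_0=\alpha/2+v_0,\qquad\phi_j=\omega_j(2\varepsilon+v_1)\quad(j\ge1).$$
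Every such $s$ belongs to $\mathcal S(\mathcal C)$.

Write $A=A_0+A_1$, where $A_0=\frac14\sin2\phi_0$ is the contribution of cell $0$. Then $\alpha/16\le A_0\le A\le\alpha$ and $0\le A_1\le3\varepsilon/2$. Moreover, $A_0$ ranges over an interval of length at most $\varepsilon$. With expectations now including the prior,
$$\mathrm{var}[A]\le2\varepsilon^2,\qquad E[A^2]\le(E[A_0])^2+5\alpha\varepsilon.\tag{17}$$

*The scores.* For $i=0,1$, let $S_i$ be the derivative in $v_i$ of the log joint density of parameters and data. We have $\partial p/\partial v_i=2A_i$, and the prior density vanishes at $\pm\varepsilon$. Integration by parts therefore gives
$$E[(\hat P-p)S_i]=2E[A_i].\tag{18}$$

A run in a cell with $s>0$ contributes $2(Z-s)/\sigma$ to one of the two scores. This is a martingale difference with conditional variance $4$. A run in a cell with $s=0$ contributes nothing.

Let $T_j$ count the runs in cell $j$, and put $T=\sum_{j\ge1}(1-\omega_j)T_j$. The prior scores are orthogonal to each other and to the contributions of the runs. Hence
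$$E[S_0^2]\le4N+10/\varepsilon^2,\qquad E[(S_0+S_1)^2]\le4(N-E[T])+20/\varepsilon^2.\tag{19}$$
We will also use the identity $m/(N\varepsilon^2)=\varepsilon/(\Lambda\alpha)$.

*Case 1: $E[T]\ge6m/\varepsilon^2$.* The second bound in (19) is then at most $4(N-m/\varepsilon^2)$. By (18) and the Cauchy–Schwarz inequality,
$$N\,E[(\hat P-p)^2]\ge(E[A])^2\Big(1+\frac{\varepsilon}{\Lambda\alpha}\Big).$$
By (17), the average excess is at least $\alpha\varepsilon/(256\Lambda)-2\varepsilon^2\ge\alpha\varepsilon/(512\Lambda)$.

*Case 2: $E[T]<6m/\varepsilon^2$.* Let $\mathcal H$ be generated by the data and $v_0,v_1$, and put $\bar p=E[p\mid\mathcal H]$. Then
$$E[(\hat P-p)^2]=E[(\hat P-\bar p)^2]+E[\mathrm{var}(p\mid\mathcal H)].$$
The score $S_0$ is $\mathcal H$-measurable, so (18) holds for $i=0$ with $\bar p$ in place of $p$. By (19),
$$N\,E[(\hat P-\bar p)^2]\ge(E[A_0])^2\Big(1-\frac3{N\varepsilon^2}\Big)\ge(E[A_0])^2-3\alpha\varepsilon.\tag{20}$$

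The likelihood factors over cells, so the bits are independent given $\mathcal H$. With $\bar\omega_j=E[\omega_j\mid\mathcal H]$,
$$E[\mathrm{var}(\omega_j\mid\mathcal H)]=E[(1-\omega_j)\bar\omega_j].\tag{21}$$
Put $s_+=\sin^2(2\varepsilon+v_1)\in[\varepsilon^2/4,9\varepsilon^2]$. If $\omega_j=0$, no failure is seen in cell $j$. In that event,
$$\bar\omega_j=\frac{(1-s_+)^{T_j}}{1+(1-s_+)^{T_j}}\ge\frac12e^{-18\varepsilon^2T_j}.$$
Since $\sum_jE[1-\omega_j]=m/2$, Jensen's inequality yields
$$\sum_jE[\mathrm{var}(\omega_j\mid\mathcal H)]\ge\frac m4e^{-36\varepsilon^2E[T]/m}\ge\frac m4e^{-216}.$$
Each bit enters $p$ with coefficient $s_+/(2m)\ge\varepsilon^2/(8m)$. Therefore
$$N\,E[\mathrm{var}(p\mid\mathcal H)]\ge c_1N\varepsilon^4/m=9\alpha\varepsilon.$$
By (17) and (20), the average excess is at least $(9-3-5)\alpha\varepsilon=\alpha\varepsilon$.

In both cases the average excess is at least $\alpha\varepsilon/(512\Lambda)$. Since $m\ge D/2$, this proves (a).

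**Part (b).** The upper bound is (8). For the lower bound, we first show that $\mathcal E_N(0)\ge D/(400N)$.

Divide $[0,1)$ into $k$ equal blocks, and divide each block into $L=\lceil4N/k\rceil$ equal intervals. Independently for each block $j$, draw a fair bit $\omega_j$ and choose one interval uniformly. Set $s=1$ on that interval if $\omega_j=1$, and set $s=0$ elsewhere. Then $s\in\mathcal S(\mathcal C)$, $A=0$, and $p=\sum_j\omega_j/(kL)$.

The blocks remain independent given the data. Let $T_j$ count the runs in block $j$, and let $y_j\ge1-T_j/L$ be the fraction of its intervals that were never visited. If $\omega_j=0$, the posterior mean of $\omega_j$ is $y_j/(1+y_j)\ge y_j/2$. As in (21),
$$\sum_jE[\mathrm{var}(\omega_j\mid\text{data})]\ge\frac12\Big(\frac k2-\frac NL\Big)\ge\frac k8.$$
Since $kL\le5N$, we obtain $E[(\hat P-p)^2]\ge k/(200N^2)$. Thus $\mathcal E_N(\alpha)\ge\mathcal E_N(0)\ge D/(400N)$.

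If $\alpha<C_0\sqrt{D/N}$, then $\alpha^{4/3}(D/N)^{1/3}\le C_0^{4/3}D/N$, and this bound suffices. Otherwise, partition $[0,1)$ into $2k$ consecutive intervals with the probabilities required in (a). Every union of these cells consists of at most $k$ intervals, so (a) applies. Averaging the two lower bounds completes the proof. ∎
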